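# How Much Hellinger Distance Survives a Random Projection? Location-Scale Families with Finite Variance or Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ from a location-scale family is compressed to $m$ linear combinations. We determine, up to constants depending only on the family, the largest Hellinger distance between two parameter values that any sensing matrix can preserve. The density must be bounded below on some interval, and each tail must have a finite second moment or satisfy $|xf'(x)|\le Kf(x)$. Finite Fisher information is not required. Under these conditions, unweighted block sums of a suitable length are optimal up to constants for all $m\le n$. An example shows that the tail condition cannot be dropped. For finite-variance densities that are positive and locally Lipschitz on an open interval and vanish elsewhere, we also find the exact limit for alternatives at distance $o(m^{-1/2})$. Minimax rates over all sensing matrices follow for the uniform, exponential, Student and unit Fréchet families.

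**Keywords:** compressed data; Hellinger distance; sensing matrix; location-scale family; heavy tails; non-regular models; leverage

## 1. Introduction

When a data stream is too large to keep, one can store a few linear combinations of it. Li, Vidyashankar, Diao and Ahmed [1] developed minimum Hellinger distance estimation from such data for the location-scale family

$$f_\theta(x)=\frac1\sigma f\Big(\frac{x-\mu}{\sigma}\Big),\qquad \theta=(\mu,\sigma).$$

Their weights are random, with mean one and variance $\gamma_0^2$. Their benchmark is the case $\gamma_0=0$, in which only block sums are stored. They suggest that the weights might be tuned to improve inference.

This paper asks whether the benchmark can be beaten: *can any sensing matrix separate two members of the family much better than block sums do?* The answer is not obvious. One real number can encode an entire discrete sample. For heavy-tailed data, a dense matrix allows the largest observations to be identified and removed, whereas a block sum mixes them with the rest.

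The closest earlier work concerns Fisher information. The matrix inequality of Zamir [2] applies to every linear compression. However, it requires finite information, and once the sample total is stored it only bounds the information about $\mu$ by that of the whole sample. Sharp results are known for a single weighted or unweighted sum with finite variance [3–5]. Eskenazis and Gavalakis [6] treat weighted sums of Gaussian mixture vectors under positive and negative moment conditions. Inference from block sums is studied in [7,8], and Vovnoboy and Wiesel [9] combine a matched filter with compressed sensing for non-Gaussian noise. None of these works identifies the best matrix with $m$ rows, even up to constants.

We show that block sums are optimal up to constants when $f$ is bounded below on some interval and each tail has a finite second moment or is regular (Theorem 1). Jumps, poles and infinite means are allowed. For finite-variance densities that are positive and locally Lipschitz inside an interval of support, we obtain the exact constant at alternatives closer than $m^{-1/2}$ (Theorem 2). Without the tail condition, random weights can beat block sums by an unbounded factor (Theorem 3).

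Some consequences are as follows. For Cauchy data, $m$ linear measurements of arbitrarily many observations are worth only $O(m)$ raw observations. For uniform data, the root-$n$ rate for location can be improved exactly when $m\gg\sqrt n$. For unit Fréchet data, the optimal rate for scale is $1/(\sqrt m\log(2n/m))$.

Section 2 recalls properties of the Hellinger distance. Section 3 states and proves Theorems 1 and 2. Section 4 gives estimators and rates, and Section 5 gives the counterexample. Sections 6 and 7 discuss extensions and conclude.

## 2. Background on the Hellinger Distance

For finite measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, the affinity is $\mathcal A=1-H^2/2$. A density or a random vector may stand for its law. We use the following standard facts (see [10,11]).

**(H1)** $H$ is a metric, and it does not increase when the same map or Markov kernel is applied to both arguments.

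**(H2)** Affinities multiply over independent components. Hence $H^2$ is subadditive over them, and $H^2(P^{\otimes m},Q^{\otimes m})\asymp 1\wedge mH^2(P,Q)$.

**(H3)** $H^2$ is jointly convex and homogeneous of degree one. In particular, one may bound it by conditioning on a variable that has the same law under both hypotheses.

**(H4)** $H$ is lower semicontinuous under weak convergence.

**(H5)** $H^2\le\|P-Q\|_1\le 2H$ for probability measures.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $f$.

## 3. Hellinger Distance for Compressed Data

### 3.1. Random Projections

Let $X=(X_1,\dots,X_n)^\top$ have i.i.d. coordinates with density $f_\theta$. Let $R$ be an $m\times n$ sensing matrix with columns $r_1,\dots,r_n$. Write $H_R$ and $\mathcal A_R$ for the distance and the affinity between the laws of $RX$ under $\theta$ and under $\theta'=(\mu',\sigma')$.

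If $R$ is random and independent of $X$, the squared distance for $(R,RX)$ is $E[H_R^2]$. An upper bound for all fixed $R$ therefore covers every scheme of [1], even if the whole matrix is stored.

For the sum of one block of length $J$, put $H_J=H(f_\theta^{*J},f_{\theta'}^{*J})$. Thus $H_1$ refers to one raw observation. All these distances depend on the parameters only through

$$a=(\mu'-\mu)/\sigma,\qquad b=\sigma'/\sigma-1 .$$

In the proofs we therefore compare $Z\sim f$ with $a+(1+b)Z$.

Let $V(t)=E[1\wedge Z^2/t^2]$. This function is continuous and nonincreasing, and $t^2V(t)$ is nondecreasing. For integers $J\ge1$, define $t_J$, $\beta_J$ and $d_J$ by

$$V(t_J)=\frac1{2J},\qquad \beta_J=E\big[Z\,1\{|Z|\le t_J\}\big],\qquad d_J=\frac{J\,|a+b\beta_J|}{t_J}.$$

A block sum has centre $J\beta_J$ and spread $t_J$. So $d_J$ measures the movement of its centre relative to its spread.

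### 3.2. Main Results

**Model assumptions**

**(F1)** $f$ is bounded below by a positive constant on some interval.

**(F2)** For some $x_0\ge1$, each of the tails $(x_0,\infty)$ and $(-\infty,-x_0)$ is of one of two types. It is *light* if $x^2f(x)$ is integrable on it. It is *regular* if $f$ is positive and continuously differentiable on it, with $|xf'(x)|\le Kf(x)$.

**(F3)** $f$ is positive and locally Lipschitz on an open interval $I$ and vanishes outside $I$. Moreover, $E[Z]=0$ and $E[Z^2]=1$.

**Theorem 1.** *Assume (F1) and (F2). For all $1\le m\le n$ and all $\theta,\theta'$,*

$$\sup_R H_R^2\;\asymp\;1\wedge m\max_{J\le n/m}H_J^2\;\asymp\;1\wedge m\Big(H_1^2+\max_{J\le n/m}d_J^2\Big).\tag{1}$$

*In particular, if (F1) holds and $E[Z^2]<\infty$, then*

$$\sup_R H_R^2\asymp 1\wedge\big\{n(a+bE[Z])^2+mH_1^2\big\}.\tag{2}$$

**Theorem 2.** *Assume (F3). Let $n\to\infty$, and let $1\le m\le n$, $a$ and $b$ vary with $n$ so that $m(a^2+b^2)\to0$. Then*

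$$\inf_R\mathcal A_R=\exp\Big(-\frac{na^2}{8}-\frac{mH_1^2}{2}\Big)+o(1).$$

*The infimum is attained up to $o(1)$ by storing $m-1$ raw observations and the sum of the others.*

**Remark 1.** Condition (F2) holds for every density with finite variance, and for the Student, Pareto and Fréchet densities. The best block length in (1) may depend on the pair $(\theta,\theta')$. Theorem 2 is of most interest when $f$ is singular at an endpoint, since both terms can then contribute. For the standardized uniform density with $b=0$, the exponent is $-na^2/8-m|a|/(2\sqrt3)$.

Both proofs rest on one inequality. It measures how well the noise in some coordinates hides a change in the others.

### 3.3. Covering Inequality

Let $\zeta$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. A translate and dilate of this density is called a *bump*. The derivative of its square root has squared $L_2$ norm $\pi^2/4$. Hence, for a vector $\boldsymbol\zeta$ of independent copies,

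$$H^2(\boldsymbol\zeta,\boldsymbol\zeta+x)\le 3|x|^2.\tag{3}$$

A law $N$ has *width* $W$ if it is the law of $M+W\zeta$, where $\zeta$ is independent of $(M,W)$, $W\ge0$ and $P(W>0)>0$. The associated *profile* is

$$v(t)=E\Big[\frac{W^2}{W^2+t^2}\Big].$$

A *plan* from $P$ to $Q$ is a random pair $(Y,U)$ with $Y+U\sim Q$ and $E[U^2]<\infty$. Its triple is $h=H^2(P,Y)$, $s=E[U^2]$, $u=E[U]$. The *cost* at resolution $t$ is

$$\mathcal C(t)=\inf_{\text{plans}}\Big\{h+\frac{s}{t^2}+\frac{u^2}{t^2v(t)}\Big\}.\tag{4}$$

Taking $U=0$ shows that $\mathcal C(t)\le H^2(P,Q)$. Splitting off a smooth component is a familiar device in limit theory [12], and the first two terms of (4) are in the spirit of the Hellinger–Kantorovich distance [11].

Suppose that the columns of $R$ are nonzero, and fix $\eta>0$. Let $W_1,\dots,W_n$ be independent copies of $W$. Independently, let $A_q\subset[n]=\{1,\dots,n\}$ contain each index independently with probability $q$. Define

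$$\Sigma(A)=\eta I_m+\sum_{i\notin A}W_i^2r_ir_i^\top,\qquad T_j(A)=\big(r_j^\top\Sigma(A\cup\{j\})^{-1}r_j\big)^{-1/2}.$$

The variable $T_j=T_j(A_q)$ is the noise level seen by coordinate $j$. It is independent of $W_j$ and of the event $\{j\in A_q\}$. The next lemma is a weighted form of the leave-one-out argument of Cohen et al. [13].

**Lemma 1.** *For $0<q<1$, $\sum_jE[v(T_j)]\le m/(1-q)$.*

**Proof.** By the Sherman–Morrison formula,

$$\sum_{j\notin A}\frac{W_j^2}{W_j^2+T_j(A)^2}=\sum_{j\notin A}W_j^2r_j^\top\Sigma(A)^{-1}r_j\le \operatorname{tr}I_m=m.$$

Take expectations with $A=A_q$. □

**Proposition 1.** *Let $N$ have width $W$, and let $0<\epsilon\le1/2$. Let $X$ and $X'$ have independent coordinates, with laws $(1-\epsilon)N+\epsilon P_j$ and $(1-\epsilon)N+\epsilon Q_j$, respectively. Let $\mathcal C_j$ be the cost from $P_j$ to $Q_j$. Suppose that*

$$\sum_jE[\mathcal C_j(T_j)]\le\Lambda$$

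*for all sufficiently small $\eta$ and all $q\in[\epsilon,3\epsilon/2]$. Then $H^2(RX,RX')\le1728\,\epsilon\Lambda$.*

**Proof.** Let $\mathcal K_j$ be the closure of the set of triples of plans from $P_j$ to $Q_j$, where $h$ is also allowed to exceed its actual value. Mixing plans shows that $\mathcal K_j$ is convex. Its points satisfy $h\ge0$ and $s\ge u^2$.

For fixed $A$ and $(W_i)_{i\notin A}$, write $\Sigma=\Sigma(A)$ and $k_j=r_j^\top\Sigma^{-1}r_j=T_j^{-2}$ for $j\in A$. Define

$$\Phi(A)=\min\Big\{\sum_{j\in A}(h_j+s_jk_j)+z^\top\Sigma^{-1}z\Big\},\qquad z=\sum_{j\in A}u_jr_j,$$

where the minimum is over $(h_j,s_j,u_j)\in\mathcal K_j$. It is attained because $k_j>0$ and $s_j\ge u_j^2$. Also $0\le\Phi\le2n$. Put $\phi(q)=E[\Phi(A_q)]$.

*Step 1: $\phi$ bounds the distance.* Add an independent vector $\sqrt\eta\,\boldsymbol\zeta^0$ to $RX$ and to $RX'$. Condition on the set $A$ of coordinates drawn from $P_j$ or $Q_j$, and on $(M_i,W_i)_{i\notin A}$. The remaining noise has the form $F\boldsymbol\zeta$ with $FF^\top=\Sigma$. Shifting it by $x$ amounts to shifting $\boldsymbol\zeta$ by $F^\top\Sigma^{-1}x$. By (3), this costs at most $3x^\top\Sigma^{-1}x$ in squared distance.

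Choose independent plans $(Y_j,U_j)$ for $j\in A$. Replacing each $P_j$ by the law of $Y_j$ costs at most $\sum h_j$. By (H3), adding $\sum U_jr_j$ then costs at most $3(z^\top\Sigma^{-1}z+\sum s_jk_j)$. The triangle inequality and optimization over plans bound the conditional squared distance by $6\Phi(A)$. Hence

$$H^2(RX+\sqrt\eta\,\boldsymbol\zeta^0,\;RX'+\sqrt\eta\,\boldsymbol\zeta^0)\le6\phi(\epsilon).\tag{5}$$

*Step 2: first-order optimality.* Mark a minimizer with stars, and put

$$y_j=r_j^\top\Sigma^{-1}z^*,\quad x_j=y_j-u_j^*k_j,\quad \mathcal E=\sum_{j\in A}x_j^2T_j^2v(T_j),\quad \mathcal S=\sum_{j\in A}\mathcal C_j(T_j).$$

Note that $\sum u_j^*y_j=z^{*\top}\Sigma^{-1}z^*\ge0$. For any other triples, the first-order condition gives

$$\Phi(A)\le\sum_{j\in A}(h_j^*+s_j^*k_j+2u_j^*y_j)\le\sum_{j\in A}(h_j+s_jk_j+2u_jy_j).$$

We have $2u_jy_j\le2u_jx_j+2s_jk_j+\frac12s_j^*k_j$ and $\sum s_j^*k_j\le\Phi(A)$. Choose plans approaching $\mathcal C_j(T_j)$ and apply the Cauchy–Schwarz inequality to $\sum u_jx_j$. This gives

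$$\Phi(A)\le6\mathcal S+4\sqrt{\mathcal S\mathcal E}.\tag{6}$$

*Step 3: turning one coordinate into noise.* Removing $j$ from $A$ adds $W_j^2r_jr_j^\top$ to $\Sigma$, which can only decrease the other $k_i$. Keep the other optimal triples, so that $z^*$ becomes $z^*-u_j^*r_j$. The Sherman–Morrison formula gives

$$\Phi(A)-\Phi(A\setminus\{j\})\ge h_j^*+(s_j^*-u_j^{*2})k_j+2u_j^*y_j+\frac{x_j^2W_j^2}{1+W_j^2k_j}.$$

The minimizer does not involve $W_j$. Averaging over $W_j$ and summing over $j\in A$ yields

$$\Delta(A):=\sum_{j\in A}E_{W_j}\big[\Phi(A)-\Phi(A\setminus\{j\})\big]\ge\mathcal E.\tag{7}$$

*Step 4: a differential inequality.* The function $\phi$ is a polynomial in $q$. Differentiating it gives $q\phi'(q)=E[\Delta(A_q)]\ge0$ (the Margulis–Russo formula). By independence, $E[\mathcal S]\le q\Lambda$. On $[\epsilon,3\epsilon/2]$, (6) and (7) therefore imply

$$\phi\le9\epsilon\Lambda+6\epsilon\sqrt{\Lambda\phi'}.$$

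We may assume $\Lambda>0$. If $\phi(\epsilon)>18\epsilon\Lambda$, monotonicity gives $\phi'/\phi^2\ge1/(144\epsilon^2\Lambda)$ throughout the interval. Integration gives $1/\phi(\epsilon)\ge1/(288\epsilon\Lambda)$. In either case $\phi(\epsilon)\le288\epsilon\Lambda$. Insert this in (5), let $\eta\to0$ and use (H4). □

For i.i.d. coordinates with law $P$ or $Q$, write $H_R(P,Q)$ for the distance after compression.

**Corollary 1.** *Suppose that $P$ and $Q$ have widths whose profiles are at least a positive function $\underline v$. Suppose that the cost from $P$ to $Q$, computed with $\underline v$, is at most $\alpha_0+\alpha_1\underline v(t)$ for all $t>0$, where $\alpha_0,\alpha_1\ge0$. Then $H_R^2(P,Q)\le C(n\alpha_0+m\alpha_1)$ for every $R$, with an absolute constant $C$.*

**Proof.** Discard zero columns. The bound on the cost remains valid when $\underline v$ is replaced by a larger profile. Apply Proposition 1 and Lemma 1 with $\epsilon=1/2$, $P_j=P$ and $Q_j=Q$. The choice $N=P$ compares $P$ with $(P+Q)/2$, and the choice $N=Q$ compares $(P+Q)/2$ with $Q$. □

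**Corollary 2.** *Let $P$ and $Q$ have finite variances and means $\mu_P$ and $\mu_Q$. Suppose that each has a density that is at least $p>0$ on some interval of length $2w$. Let $\mathcal W_2$ be the quadratic Wasserstein distance. Then, for every $R$,*

$$H_R^2(P,Q)\le C(p,w)\big\{n(\mu_P-\mu_Q)^2+mH^2(P,Q)+m\mathcal W_2^2(P,Q)\big\}.$$

**Proof.** Each density dominates $pw$ times a bump of half-length $w$, so we may take $\underline v(t)=pw^3/(w^2+t^2)$. For $t\le w$, use the plan with $U=0$. For $t>w$, use an optimal coupling, for which $h=0$. Apply Corollary 1. □

### 3.4. Optimality of Block Sums

The proof of Theorem 1 uses three lemmas.

**Lemma 2.** *For every density $f$, $H_1\ge c\,(1\wedge(|a|+|b|))$.*

**Proof.** For smooth, compactly supported $g$,

$$E[g(a+(1+b)Z)]-E[g(Z)]=aE[g'(Z)]+bE[Zg'(Z)]+o(|a|+|b|).$$

The vectors $(E[g'(Z)],E[Zg'(Z)])$ span $\mathbb R^2$. Otherwise $(a+bz)f(z)$ would be constant almost everywhere for some $(a,b)\ne0$, which is impossible for a density. Two such functions $g$ and (H5) give the bound near the origin. Elsewhere $H_1$ is bounded below, because $H_1\to0$ forces $(a,b)\to0$ by convergence of types. □

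**Lemma 3.** *Under (F1) and (F2), $f$ has a width with $v\ge cV$.*

**Proof.** Divide each regular tail into the intervals $\pm(2^kx_0,2^{k+1}x_0)$, $k\ge0$. On each interval, $f$ varies by a factor of at most $2^K$. So $f$ dominates the bump fitted to that interval, multiplied by $2^{-K-1}$ times the probability of the interval. On the interval, $|z|$ is at most four times the half-length of the bump.

By (F1), $f$ also dominates a multiple of one further bump. Use half of each of these weights, and set $W=0$ on the remaining mass. The tail bumps give a contribution to $v$ of at least $c$ times the contribution of the regular tails to $V$. The rest of the line contributes at most $C(1\wedge t^{-2})$ to $V$, and the further bump accounts for this. □

**Lemma 4.** *Assume (F2), $|b|\le1/2$ and $t_J\ge x_0$. There is a plan from the law of $Z$ to that of $a+(1+b)Z$ with*

$$h\le \frac{Cb^2}{J},\qquad \operatorname{Var}[U]\le\frac{Cb^2t_J^2}{J},\qquad |E[U]-a-b\beta_J|\le\frac{C|b|t_J}{J}.$$

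**Proof.** Put $t=t_J$. Let $\chi(z)$ be $z$, clipped at $t$ if the right tail is regular and at $-t$ if the left tail is regular. Define

$$\tau(z)=z+b(z-\chi(z)),\qquad Y=\tau(Z),\qquad U=a+b\chi(Z).$$

Since $t^2V(t)\ge V(1)>0$, we have $E[\chi(Z)^2]\le t^2V(t)+C\le Ct^2/J$. Also $|\chi(z)|\ge t$ for $|z|>t$, so $|E[\chi(Z)]-\beta_J|\le E[\chi(Z)^2]/t$. These estimates give both bounds on $U$.

The map $\tau$ is an increasing bijection. A change of variables gives

$$h=\int\Big(\sqrt{\tau'(z)f(\tau(z))}-\sqrt{f(z)}\Big)^2dz.$$

The integrand vanishes unless $|z|>t$ and $z$ lies in a regular tail. In that case $\tau(z)$ lies in the same tail, $\tau'(z)=1+b$, and $|\tau(z)/z-1|\le|b|$. Hence $|\log(f(\tau(z))/f(z))|\le2K|b|$. It follows that $h\le Cb^2P(|Z|>t)\le Cb^2/J$. □

**Proof of Theorem 1.** If $|a|+|b|>1/2$, all the expressions are of order one by Lemma 2. Assume therefore that $|a|+|b|\le1/2$, so that $|a|+|b|\le CH_1$. Put

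$$J_*=\lfloor n/m\rfloor,\qquad \Gamma=H_1^2+\max_{J\le J_*}d_J^2.$$

*Upper bound.* By Lemma 3, both laws have profiles at least $\underline v=cV$. The cost computed with $\underline v$ is nonincreasing in $t$. For $J\le J_*$ with $t_J\ge x_0$, Lemma 4 gives

$$\mathcal C(t_J)\le C(b^2+d_J^2)/J\le C\Gamma/J.$$

Only finitely many $J$ have $t_J<x_0$. For these, $\mathcal C(t_J)\le C\Gamma/J$ follows from $\mathcal C\le H_1^2$.

Use monotonicity between consecutive $t_J$ and beyond $t_{J_*}$, and use $\mathcal C\le H_1^2$ below $t_1$. We obtain $\mathcal C(t)\le C\Gamma\,(V(t)+m/n)$ for all $t$. Corollary 1 gives $H_R^2\le Cm\Gamma$, and trivially $H_R^2\le2$.

*Lower bound.* Storing $m$ disjoint block sums gives $\sup_RH_R^2\ge c(1\wedge mH_J^2)$ for every $J\le J_*$. To finish the proof of (1), it suffices to show that

$$1\wedge d_J\le C(H_J+H_1).\tag{8}$$

If $t_J<x_0$, then $d_J\le C(|a|+|b|)$, and (8) holds.

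For any $J$, let $S=(Z_1+\dots+Z_J-J\beta_J)/t_J$. With probability at least $1/2$, no $|Z_i|$ exceeds $t_J$. The version of $S$ with truncated summands has mean zero and variance at most $1/2$. Thus $P(|S|\le2)\ge3/8$. Since $\arctan$ is increasing,

$$\big|E[\arctan(S+x)]-E[\arctan S]\big|\ge c(1\wedge|x|),\qquad x\in\mathbb R.\tag{9}$$

Now let $t_J\ge x_0$, and take independent copies of the plan in Lemma 4. Under the alternative, the statistic $S$ has the law of $S'=S_Y+\sum_iU_i/t_J$, where $S_Y$ is computed from the $Y_i$. With $x=J(a+b\beta_J)/t_J$, Lemma 4 gives

$$H(S,S_Y)\le C|b|,\qquad E\Big|\sum_iU_i/t_J-x\Big|\le C|b|.$$

Hence $|E[\arctan S']-E[\arctan(S+x)]|\le C|b|$. By (H5), $|E[\arctan S']-E[\arctan S]|\le\pi H_J$. Together with (9), these bounds prove (8).

Finally, if $E[Z^2]<\infty$, then $t_J\asymp\sqrt J$ and $|\beta_J-E[Z]|\le E[Z^2]/t_J$. So $d_J$ differs from $(J/t_J)|a+bE[Z]|$ by at most $C|b|\le CH_1$. This gives (2). □

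### 3.5. Exact Limit of the Affinity

To obtain the exact constant, we apply Proposition 1 with a small $\epsilon$. Put $\delta=(a^2+b^2)^{1/2}$. A tilde denotes the image of a law under $z\mapsto a+(1+b)z$. The first lemma isolates the singular part of $f$.

**Lemma 5.** *Assume (F3). There is $c_0>0$ with the following property. For arbitrarily small $\epsilon>0$, one can write $f=(1-\epsilon)N+\epsilon G$, where $N$ and $G$ are densities with mean zero and $N\ge f$ near zero. Moreover, for $\delta\le1/2$:*

*(i) $H(N,\tilde N)\le C_\epsilon\delta$ and $H(G,\tilde G)\le\epsilon^{-1/2}H_1+C_\epsilon\delta$;*

*(ii) $\tilde N$ has a width with $v(1)\ge c_0$ and $P(W\ge w)\ge1-\epsilon$, for some $w=w(\epsilon)\in(0,1]$.*

**Proof.** Take a Lipschitz function $\vartheta:\mathbb R\to[0,\pi/2]$ that has compact support in $I$ and equals $\pi/2$ on a fixed neighbourhood of zero. Define $\epsilon$, $N$ and $G$ by

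$$(1-\epsilon)N=f\sin^2\vartheta,\qquad \epsilon G=f\cos^2\vartheta.$$

The integrals of $|z|f\sin^2\vartheta$ over the two half-lines can be varied separately and continuously. They have the same supremum $E|Z|/2$. Make them equal and close to this value. Then $N$ and $G$ have mean zero, and $\epsilon$ is small.

The function $\sqrt N$ is Lipschitz with compact support, which gives the first bound in (i). The affine change of variable alters $\cos\vartheta$ by at most $C_\epsilon\delta$ in supremum norm, which gives the second.

For (ii), subtract from $N$ a fixed multiple of a fixed bump near zero. This provides $c_0$. The remainder $N_1\ge0$ is continuous with compact support. It dominates the convolution of $x\mapsto\min_{|y-x|\le2w}N_1(y)$ with the centred bump of half-length $2w$. The mass of this convolution tends to that of $N_1$ as $w\to0$. Passing to $\tilde N$ multiplies widths by $1+b\ge1/2$. □

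Let $R$ have rank $m$ and nonzero columns. Its leverages $\ell_j=r_j^\top(RR^\top)^{-1}r_j$ sum to $m$. For $0<\rho<1/2$, put

$$D=\{j:\ell_j>1-\rho\},\qquad\text{so that}\quad |D|\le m/(1-\rho).$$

The second lemma shows that few coordinates outside $D$ see a very small noise level.

**Lemma 6.** *Suppose that $\epsilon\le1/6$ and $P(W\ge w)\ge1-\epsilon$. For all sufficiently small $\eta$ and all $q\le3\epsilon/2$,*

$$\sum_{j\notin D}P\big(T_j<w\sqrt{\rho/2}\big)\le14\epsilon m/\rho .$$

**Proof.** For $B\subset[n]$, put

$$\ell_j(B)=r_j^\top\Big(\eta w^{-2}I_m+\sum_{i\in B\cup\{j\}}r_ir_i^\top\Big)^{-1}r_j.$$

Then $\ell_j(B)\ge\ell_j([n])$, and $\ell_j([n])\uparrow\ell_j$ as $\eta\downarrow0$. Take $\eta$ so small that $\sum_j\ell_j([n])\ge(1-\epsilon)m$.

Let $B=\{i\notin A_q:W_i\ge w\}$. This set contains each index independently with probability at least $1-3\epsilon$. We have $\sum_{j\in B}\ell_j(B)\le m$, and $\ell_j(B)$ is independent of the event $\{j\in B\}$. Therefore

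$$\sum_jE\big[\ell_j(B)-\ell_j([n])\big]\le\frac m{1-3\epsilon}-(1-\epsilon)m\le7\epsilon m.$$

Matrix monotonicity gives $w^2/T_j^2\le\ell_j(B)/(1-\ell_j(B))$. If $T_j<w\sqrt{\rho/2}$, it follows that $\ell_j(B)>1-\rho/2$. For $j\notin D$, the difference $\ell_j(B)-\ell_j([n])$ then exceeds $\rho/2$. Apply Markov's inequality. □

**Proof of Theorem 2.** By passing to subsequences, assume that $na^2\to\lambda$ and $mH_1^2\to\kappa$ in $[0,\infty]$. Note that $\delta\to0$, and hence $H_1\to0$.

*Attainment.* The affinity of $m-1$ raw observations tends to $e^{-\kappa/2}$. The number $n'=n-m+1$ of other observations satisfies $n'a^2\to\lambda$. The affinity of their sum has limit superior at most $e^{-\lambda/8}$. This is trivial for $\lambda=0$ and follows from Chebyshev's inequality for $\lambda=\infty$. Otherwise $n'\to\infty$, and it follows from the central limit theorem and (H4).

*Optimality.* We may assume that $\lambda$ and $\kappa$ are finite. By (H4), it suffices to consider matrices of rank $m$ with nonzero columns. Fix $\rho$, and fix $\epsilon\le1/6$ as in Lemma 5. Starting from the alternative $\tilde f^{\otimes n}$, we change the law of the coordinates outside $D$ twice.

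First replace $\tilde f$ by $F_1=(1-\epsilon)\tilde N+\epsilon G$. Apply Proposition 1 with noise law $\tilde N$. The coordinates in $D$ have zero cost. For the others, the affine plan from $G$ to $\tilde G$ has $h=0$, $u=a$ and $s\le C_\epsilon\delta^2$. Use this plan for $t\ge w\sqrt{\rho/2}$, and use $U=0$ for smaller $t$. Since $t^2v(t)\ge c_0$ for $t\ge1$ and $v(t)\ge c_0$ for $t\le1$,

$$\mathcal C_j(t)\le\frac{a^2}{c_0}+C_{\epsilon,\rho}\,\delta^2v(t)+\frac{2H_1^2}{\epsilon}\,1\big\{t<w\sqrt{\rho/2}\big\}.$$

By Lemmas 1 and 6, we can take $\Lambda=na^2/c_0+C_{\epsilon,\rho}m\delta^2+28mH_1^2/\rho$. After compression, the first replacement therefore costs at most

$$C\epsilon(\lambda+\kappa/\rho)+o(1)\tag{10}$$

in squared distance, uniformly in $R$.

Next choose a compact interval $I_0\subset I$, and put

$$c_1=E[Z\mid Z\in I_0],\qquad c_2=E[(Z-c_1)^2\,1\{Z\in I_0\}],\qquad g(z)=\frac{z-c_1}{c_2}1_{I_0}(z).$$

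Take $I_0$ so large that $c_2\ge1-\rho$. Then $E[g(Z)]=0$, $E[Zg(Z)]=1$ and $E[g(Z)^2]\le1/(1-\rho)$. Replace $F_1$ by

$$F_2=(1+(1-\epsilon)ag)f,$$

which is a density for large $n$.

Both $F_1$ and $F_2$ have mean $(1-\epsilon)a$, and both are bounded below near zero. Both lie within $C_{\epsilon,\rho}\delta$ of $f$ in $H$ and in $\mathcal W_2$. For $F_1$, use Lemma 5(i) and the affine coupling. For $F_2$, the Hellinger bound holds because $g$ is bounded. Its distribution function agrees with that of $f$ outside $I_0$ and differs by $O(|a|)$ on $I_0$, where $f$ is bounded below. So the quantile functions differ by $O(|a|)$.

Corollary 2, applied to the columns outside $D$, now shows that the second replacement costs $O(m\delta^2)=o(1)$.

The resulting law is $\tilde f^{\otimes D}\otimes F_2^{\otimes D^c}$. Before compression, its affinity with $f^{\otimes n}$ is at least

$$\Big(1-\frac{H_1^2}2\Big)^{m/(1-\rho)}\Big(1-\frac{a^2}{8(1-\rho)}+o(a^2)\Big)^n\longrightarrow\exp\Big(-\frac{\lambda/8+\kappa/2}{1-\rho}\Big).$$

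Compression can only increase this affinity. Combine this bound with (10) by the triangle inequality. Then let $n\to\infty$, $\epsilon\to0$ and $\rho\to0$, in that order. □

## 4. Implementation and Rates of Estimation

Let $\Theta\subset\mathbb R\times(0,\infty)$ be compact with nonempty interior, and let $m\to\infty$ with $m\le n$. We call $r$ the *minimax rate* for a parameter if some sensing matrix and estimator have error $O_P(r)$ uniformly on $\Theta$, and none have error $o_P(r)$ uniformly on $\Theta$.

**Corollary 3.** *The minimax rates, with both parameters unknown, are those in Table 1.*

**Table 1.** Minimax rates over all $m\times n$ sensing matrices.

| Density $f$ | Rate for $\mu$ | Rate for $\sigma$ |
|---|---|---|
| Normal, logistic, Laplace, Student with $\nu>2$ | $n^{-1/2}$ | $m^{-1/2}$ |
| Uniform on $[-1,1]$ | $n^{-1/2}\wedge m^{-1}$ | $m^{-1}$ |
| Exponential on $(0,\infty)$ | $m^{-1}$ | $n^{-1/2}+m^{-1}$ |
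| Student, $\nu=2$ | $\sqrt{\log(2n/m)/n}$ | $m^{-1/2}$ |
| Student, $1<\nu<2$ | $m^{-1/2}(m/n)^{1-1/\nu}$ | $m^{-1/2}$ |
| Student, $0<\nu\le1$ | $m^{-1/2}$ | $m^{-1/2}$ |
| Unit Fréchet, $z^{-2}e^{-1/z}$ for $z>0$ | $m^{-1/2}$ | $m^{-1/2}/\log(2n/m)$ |

**Proof.** For Student densities, $\beta_J=0$. Also $t_J\asymp J^{1/\nu}$ if $\nu<2$, and $t_J\asymp\sqrt{J\log 2J}$ if $\nu=2$. For the Fréchet density, $t_J\asymp J$ and $\beta_J\asymp\log2J$.

*Lower bounds.* Near the origin, $H_1^2\le C(|a|+|b|)$ for the uniform density and $H_1^2\le C(|a|+b^2)$ for the exponential density. The other densities have finite Fisher information, so $H_1^2\le C(a^2+b^2)$.

Move one parameter by a small multiple of its listed rate and keep the other fixed. For the exponential density, use instead $(a,b)=(c/m,-c/m)$ and $(a,b)=(0,c/\sqrt n)$. Theorem 1 gives $H_R^2\le1$ for every $R$. The two parameter values then cannot be tested consistently, which excludes a faster rate.

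*Upper bounds.* Store $B=\lfloor m/2\rfloor$ raw observations and $B$ disjoint sums $Y_1,\dots,Y_B$ of length $J=\lfloor n/m\rfloor$. Raw sample quantiles give estimators $\hat\mu$ and $\hat\sigma$ with error $O_P(m^{-1/2})$. Raw extremes estimate the endpoints of the uniform and exponential laws with error $O_P(m^{-1})$. If the variance is finite, $\sum_lY_l/(BJ)$ estimates the mean with error $O_P(n^{-1/2})$. These estimators settle the first three rows and every entry equal to $m^{-1/2}$.

For the remaining entries, let $\psi=\mu+\sigma\beta_J$ and let $S$ be as in (9). Define $\hat\psi$ by

$$\frac1B\sum_{l=1}^B\arctan\frac{Y_l-J\hat\psi}{\hat\sigma t_J}=E[\arctan S].$$

The left side is decreasing in $\hat\psi$. Replacing $\hat\sigma$ by $\sigma$ changes it by at most $|\log(\hat\sigma/\sigma)|$. At $\psi+x\sigma t_J/J$, it therefore equals $E[\arctan(S-x)]+O_P(m^{-1/2})$, with tail bounds that do not depend on $x$. By (9),

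$$\hat\psi-\psi=O_P\big(t_J/(J\sqrt m)\big).$$

For Student densities, $\psi=\mu$. For the Fréchet density, estimate $\sigma$ by $(\hat\psi-\hat\mu)/\beta_J$. □

## 5. Example

When the tails are both heavy and rough, random weights can do what block sums cannot.

**Theorem 3.** *There are a density satisfying (F1), integers $m_k\le n_k$ and alternatives $(a,b)=(0,b_k)$ such that*

$$m_k\max_{J\le n_k/m_k}H_J^2\to0,\qquad\text{while}\qquad\liminf_kE[H_R^2]>0$$

*for $m_k\times n_k$ matrices $R$ with independent $N(1,1)$ entries.*

**Proof.** An observation has level $k\ge2$ with probability $p_k=2^{-k^2}$. Otherwise it has level 1 and is uniform on $[-1,1]$. At level $k$ it equals $L_k\xi$, where $\xi$ is of one of two kinds. With probability $1-1/k$, it is *flat*, meaning uniform on $[-1,1]$. With probability $1/k$, it is a *comb*, meaning uniform on

$$E_k=\{x\in[1.2,1.4]:\lfloor\log x/\log(1+b_k)\rfloor\text{ is even}\}.$$

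The sets $E_k$ and $(1+b_k)E_k$ are disjoint. Put $n_k=k/p_k$ and $m_k=4k$. We choose $b_k$ and then $L_k$ recursively.

At stage $k$, a higher level occurs in the sample with probability at most $k4^{-k}$. Replacing those levels by level 1 changes every distance below by $o(1/k)$, so we make this replacement.

Choose $b_k\le1/(100k^2n_k)$ so small that $E_k$ has length at least $1/20$. Also require that dilation by $1+b_k$ moves the law of a lower-level observation by at most $1/(k^2n_k)$ in $H^2$. Take $L_k$ so large that lower-level observations are bounded by $L_k/(100n_k)$.

*Block sums.* Let $J\le n_k/m_k$ and $\lambda=Jp_k\le1/4$. Split the law of the block sum divided by $L_k$ into four parts, according to its level-$k$ terms:

- $\pi_0$: there are none;
- $\pi_1$: at least one is flat;
- $\pi_2$: there is exactly one comb and no flat term;
- $\pi_3$: there are at least two combs and no flat term.

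By the choice of $b_k$, $H^2(\pi_0,\tilde\pi_0)\le k^{-2}$. The mass of $\pi_3$ is at most $k^{-2}$. The measure $\pi_1$ is a mixture of uniform laws on intervals of length two inside $[-2n_k,2n_k]$. Hence $H^2(\pi_1,\tilde\pi_1)\le Cn_kb_k\le Ck^{-2}$. The constants in this proof are absolute.

The measures $\pi_2$ and $\tilde\pi_2$ are supported in $[1.1,1.5]$ and have densities at most $20\lambda/k$. If $J\ge2$, blocks with exactly two flat terms and no comb give $\pi_1$ and $\tilde\pi_1$ densities at least $c\lambda^2$ on that interval. Therefore

$$H^2(\pi_1+\pi_2,\pi_1)\le\int_{1.1}^{1.5}\frac{\pi_2^2}{\pi_1}\le Ck^{-2},$$

and the same bound holds after dilation. If $J=1$, the mass of $\pi_2$ is already at most $k^{-2}$. By (H1) and (H3), $H_J^2\le Ck^{-2}$ for all $J\le n_k/m_k$. This proves the first claim.

*Random weights.* As $L_k\to\infty$, the pair $(R,RX/L_k)$ converges in law to $(R,R\boldsymbol\xi)$, where $\boldsymbol\xi$ retains only the rescaled level-$k$ entries. With probability tending to one as $k\to\infty$, there are at most $2k$ such entries. Any $4k$ columns of $R$ are almost surely linearly independent, so a solution with at most $2k$ nonzero entries is unique. This is the usual uniqueness argument of sparse recovery [14].

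Consider the event that such a solution exists and has an entry in $E_k$. Each observation is a level-$k$ comb with probability $1/n_k$. So the probability of the event tends to $1-e^{-1}$ under $\sigma=1$, and to zero under $\sigma=1+b_k$. The distance between the limiting laws is therefore bounded below for large $k$. By (H4), we can choose $L_k$ so that the actual distance is at least the limiting distance minus $1/k$. □

## 6. Discussion and Extensions

Li et al. [1] ask what happens outside location-scale families. Corollary 2 gives a general restriction. Consider a one-parameter family with finite variance and constant mean, whose densities are uniformly bounded below on an interval. Suppose that it is Lipschitz in both $H$ and $\mathcal W_2$. Then $H_R^2\le Cm|\theta-\theta'|^2$ for every $n$ and $R$. No sensing matrix can improve the rate $m^{-1/2}$ for such a parameter.

The results have three limitations. The sensing matrix is independent of the data, so adaptively chosen rows are not covered. The constants in Theorem 1 depend on $f$ and may be large. Theorem 2 does not give the exact constant when $m(a^2+b^2)$ stays away from zero, or when the variance is infinite. In particular, we do not know whether any $m$ linear measurements of Cauchy data carry strictly more Fisher information than $m$ raw observations.

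## 7. Concluding Remarks

Under (F1) and (F2), tuning the sensing variables gains at most a constant factor in squared Hellinger distance over tuning the block length. The unweighted scheme used as a benchmark in [1] is thus optimal up to constants among all linear compressions, provided that its block length is allowed to vary. For every family in Table 1, the two lengths $1$ and $\lfloor n/m\rfloor$ suffice to attain the minimax rates.
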